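\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{On Key Agreement from the XOR Source\\ with a Bounded Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We study secret key agreement in the source model when the legitimate parties observe binary random variables $X$ and $Y$ and the eavesdropper observes $Z=X\oplus Y$. Abin and Gohari showed that the Gohari--Anantharam upper bound equals $I(X;Y)$ for every such source, and conjectured that this rate is not always achievable. We prove their conjecture for every fixed number $r$ of public messages, with no restriction on the lengths of the messages. For the source in which each of the pairs $(0,1)$, $(1,0)$, $(1,1)$ has probability $\epsilon$, we show that the $r$-round key capacity is
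$I(X;Y)-(1+o(1))\,\epsilon\ln^{(r)}(1/\epsilon)$
as $\epsilon\to0$, where $\ln^{(r)}$ is the $r$-fold iterated logarithm. How small $\epsilon$ must be depends on $r$, so the conjecture with no limit on the number of rounds remains open. For that case we prove a necessary condition: if $P_{X,Y}$ has full support and no two of $X,Y,Z$ are independent, then codes that approach $I(X;Y)$ must publicly reveal information about $Z^n$ at a positive rate.
\end{abstract}

\section{Introduction}

In the source model \cite{AC,Maurer}, Alice, Bob and Eve hold $X^n$, $Y^n$ and $Z^n$, which are $n$ i.i.d.\ samples from a known distribution $P_{X,Y,Z}$. Alice and Bob take turns in sending public messages $F_1,\ldots,F_r$. For odd $j$, Alice draws $F_j$ from $P_{F_j|X^n,F_{1:j-1}}$, and for even $j$, Bob draws it from $P_{F_j|Y^n,F_{1:j-1}}$. We call each message a round. The parties then output keys $K_A\sim P_{K_A|X^n,F_{1:r}}$ and $K_B\sim P_{K_B|Y^n,F_{1:r}}$ in a common alphabet $\mathcal K$. This is an $(n,R,\delta)$ code if
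\begin{align}
\Big|\tfrac1n\ln|\mathcal K|-R\Big|\le\delta,\quad
\Prob[K_A\ne K_B]\le\delta,\quad
H(K_A)\ge\ln|\mathcal K|-n\delta,\quad
I(K_A;Z^n,F_{1:r})\le n\delta. \label{eq:code}
\end{align}
A rate $R$ is achievable if such a code exists for each $\delta>0$. The supremum of achievable rates is the secret key capacity $S(X;Y\|Z)$. We write $S_r(X;Y\|Z)$ when the codes may use at most $r$ rounds, and $S_{\rm ni}(X;Y\|Z)$ when there are two messages and $F_2$ may not depend on $F_1$. Thus $S_{\rm ni}\le S_2$ and $S_1\le S_2\le\cdots\le S\le I(X;Y)$.

The one-way capacity is known \cite{AC}:
\begin{align}
S_1(X;Y\|Z)=\max_{(U,V)-X-(Y,Z)} I(U;Y|V)-I(U;Z|V).\label{eq:ow}
\end{align}
For more rounds one has bounds. We use the following case of the lower bound of Gohari and Anantharam.

\begin{proposition}[\cite{GA}]\label{prop:GA}
Let $U_1,\ldots,U_r$ satisfy $U_j-(X,U_{1:j-1})-(Y,Z)$ for odd $j$ and $U_j-(Y,U_{1:j-1})-(X,Z)$ for even $j$. Then
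\[
S_r(X;Y\|Z)\ge I(X;Y)-I(X;Y|U_{1:r})-I(U_{1:r};Z).
\]
\end{proposition}

To see that $r$ rounds suffice here, let $R_j$ denote the observation of the receiver in round $j$, and let $F_j$ be a Slepian--Wolf bin index of $U_j^n$ at a rate just above $H(U_j|R_j,U_{1:j-1})$. Both parties learn $U_{1:r}^n$. Privacy amplification with a fixed hash function needs no further message, and gives the rate $H(U_{1:r}|Z)-\sum_jH(U_j|R_j,U_{1:j-1})$. This is the stated expression, because $\sum_jI(U_j;R_j|U_{1:j-1})=I(X;Y)-I(X;Y|U_{1:r})$.

The upper bound $\min\{I(X;Y),I(X;Y|Z)\}$ of \cite{AC,Maurer} was improved in \cite{MW}, in \cite{RW}, and then in \cite{GA} to
\[
S(X;Y\|Z)\le\Psi(X;Y\|Z)\triangleq\inf_J\ \max_{(U,V)-(X,Y)-(J,Z)} I(X;Y|J)+I(U;J|V)-I(U;Z|V).
\]
Comparing Eve with an auxiliary receiver $J$ is also the method behind the recent proof that bound information exists \cite{PGR}. Abin and Gohari \cite{AG} found a very simple family on which $\Psi$ gains nothing. If $X,Y$ are binary and $Z=X\oplus Y$, which we call an XOR source, then $\Psi(X;Y\|Z)=I(X;Y)$ for every $P_{X,Y}$, and the multi-letter form of $\Psi$ is no smaller \cite[Theorem 2 and Proposition 2]{AG}. They posed the following.

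\begin{conjecture}[{\cite[Conjecture 2]{AG}}]\label{conj}
Some XOR source has $S(X;Y\|Z)<I(X;Y)$.
\end{conjecture}

They also derived a refined bound for non-interactive codes, but could not evaluate it. To our knowledge, even $S_{\rm ni}(X;Y\|Z)<I(X;Y)$ has not been shown for any XOR source.

\subsection{Overview of our contributions}

\subsubsection{Main Contribution 1}

Consider the \emph{sparse XOR source}
\begin{align}
P_{X,Y}=\begin{bmatrix}1-3\epsilon&\epsilon\\ \epsilon&\epsilon\end{bmatrix},\qquad Z=X\oplus Y,\qquad 0<\epsilon\le\tfrac14. \label{eq:source}
\end{align}
Put $\lambda_1=\ln(1/\epsilon)$ and $\lambda_{j+1}=\ln\lambda_j$. Theorem \ref{thm:main} states that, whenever $\lambda_r$ exceeds an absolute constant,
\[
\epsilon\,(\lambda_r-5\ln\lambda_r)\ \le\ I(X;Y)-S_r(X;Y\|Z)\ \le\ \epsilon\,(\lambda_r+5).
\]

\textbf{Connection with set intersection.}
View $X^n$ and $Y^n$ as sparse subsets of $\{1,\ldots,n\}$. Eve knows their symmetric difference, so the natural raw key is their intersection. Iterated logarithms are familiar in this setting. The $r$-round communication complexity of disjointness for $k$-element sets is $\Theta(k\log^{(r)}k)$, as shown by Sa\u{g}lam and Tardos \cite{ST}. Brody et al.\ \cite{BCKWY} obtained trade-offs of the same form for equality and set intersection; see also \cite{HPZZ}. Our achievability scheme is a single-letter version of the random superset protocols of \cite{HW,ST}.

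The lower bounds of these works do not apply to key agreement, because a key agreement code is not charged for communication. Information that Eve already has can be published for free. A code may send on the order of $n\epsilon\ln(1/\epsilon)$ nats, which is enough to describe both sets. As in the scheme of K\"orner and Marton \cite{KM}, the messages may be aligned so that together they reveal much about $Z^n$ and little else. Moreover, a code need not compute the intersection.

\textbf{Outline of the converse.}
We cut the sequences into blocks and compare two kinds of blocks. In a \emph{matched} block, Alice and Bob hold the same single element. In an \emph{unmatched} block, they hold one element each, chosen independently. A good code reveals little about the elements of the matched blocks, since these make up the key. The secrecy condition puts no direct limit on what it reveals about the unmatched blocks.

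The main idea is to transfer the limit from one kind of block to the other. We redraw the set of matched blocks from its conditional distribution given Alice's view. The redrawn set obeys the same entropy bounds as the true set. Hence little has been revealed about those unmatched blocks that Alice still takes to be matched, however long the messages are. The same argument shows that very few such blocks remain when the key is formed. These two facts (Lemma \ref{lem:main}) drive a round elimination argument in the spirit of \cite{ST,BCKWY}. The likelihood ratio in favor of ``matched'' must reach about $\ln(1/\epsilon)$, and one round can at most exponentiate it.

\subsubsection{Main Contribution 2}

Abin and Gohari proposed to approach Conjecture \ref{conj} through the capacity $S_\Delta$ of codes that keep $\frac1nH(Z^n|F_{1:r})$ above $\Delta$. Theorem \ref{thm:delta} shows that $S_\Delta<I(X;Y)$ when $\Delta$ is close to $H(Z)$, with no limit on the number of rounds. It holds for every XOR source of full support in which no two of $X,Y,Z$ are independent. The proof combines the single-letterization of Tyagi \cite{Tyagi} with a martingale argument.

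\medskip
\textbf{Summary of our contributions:}
\begin{itemize}
\item For each fixed $r$, we determine the gap $I(X;Y)-S_r(X;Y\|Z)$ for the source \eqref{eq:source} asymptotically as $\epsilon\to0$, including the leading constant.
\item Consequently, Conjecture \ref{conj} holds for non-interactive codes and for codes with any fixed number of rounds. Also, for every $r$, some XOR source has $S_1<S_2<\cdots<S_{r+1}$.
\item We do not prove Conjecture \ref{conj} as posed, because our source depends on $r$. For an unlimited number of rounds, we only exclude codes that reveal little about $Z^n$.
\end{itemize}

We close with some earlier work on the role of rounds. Maurer \cite{Maurer} showed that interaction can give a positive rate when one-way communication cannot. Orlitsky and Wigderson \cite{OW} showed that two rounds give a positive rate whenever $S>0$. Tyagi \cite{Tyagi} and Liu, Cuff and Verd\'u \cite{LCV} studied how interaction affects the communication rate when Eve has no side information; there, one round already achieves the key rate $I(X;Y)$. Chitambar and Hsieh \cite{CH} proved round separations for single-copy transformations of secret correlations.

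Section \ref{sec:sparse} states the main theorem, and Section \ref{sec:converse} proves the converse. Section \ref{sec:delta} treats an unlimited number of rounds. The remaining proofs are in Appendix \ref{app}.

\emph{Notation:} Logarithms are natural, $h$ is the binary entropy function, and $[M]=\{1,\ldots,M\}$. We write $A-B-C$ for a Markov chain. For a sequence $A=(A_1,\ldots,A_N)$, we put $A^{i}=(A_1,\ldots,A_i)$, $A_i^N=(A_i,\ldots,A_N)$ and $A_{\setminus i}=(A^{i-1},A_{i+1}^N)$. For $\mathcal S\subseteq[N]$, we put $A_{\mathcal S}=(A_k)_{k\in\mathcal S}$.

\section{The $r$-round capacity of the sparse XOR source}\label{sec:sparse}

In the source \eqref{eq:source}, each of $X,Y,Z$ equals $1$ with probability $2\epsilon$, and the pairs $(X,Y)$, $(Y,X)$ and $(X,Z)$ have the same distribution. From $H(X,Y)=3\epsilon(\lambda_1+1)+O(\epsilon^2)$ and $h(2\epsilon)=2\epsilon(\lambda_1+1-\ln2)+O(\epsilon^2)$ we get
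\begin{align}
I(X;Y)=\epsilon(\lambda_1+1-4\ln2)+O(\epsilon^2),\qquad
H(X,Y|Z)=I(X;Y)+6\epsilon\ln2+O(\epsilon^2).\label{eq:entropies}
\end{align}

\begin{theorem}\label{thm:main}
There is an absolute constant $L_0\ge100$ such that the following hold for the source \eqref{eq:source} and every $r\ge1$.
\begin{itemize}
\item[(a)] If $\lambda_r\ge L_0$, then $S_r(X;Y\|Z)\le I(X;Y)-\epsilon(\lambda_r-5\ln\lambda_r)$.
\item[(b)] If $\lambda_r\ge1$, then $S_r(X;Y\|Z)\ge I(X;Y)-\epsilon(\lambda_r+5)$.
\end{itemize}
\end{theorem}

Part (a) is proved in Section \ref{sec:converse} and part (b) in Appendix \ref{app:ach}. The constant $L_0$ given by the proof is large, and we have not tried to reduce it.

\begin{corollary}\label{cor}
For the source \eqref{eq:source}:
\begin{itemize}
\item[(i)] If $\lambda_r\ge L_0$, then $S_r(X;Y\|Z)<I(X;Y)=\Psi(X;Y\|Z)$. In particular, $S_{\rm ni}(X;Y\|Z)<I(X;Y)$ if $\lambda_2\ge L_0$.
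\item[(ii)] If $\lambda_r\ge L_0$, then $S_1<S_2<\cdots<S_{r+1}$.
\item[(iii)] For every $\epsilon\le1/4$, we have $S(X;Y\|Z)\ge I(X;Y)-8\epsilon$.
\end{itemize}
\end{corollary}
\begin{proof}
Item (i) is part (a) together with \cite[Theorem 2]{AG}. For (ii), let $j\le r$. Then $\lambda_j\ge L_0$ and $\lambda_j-5\ln\lambda_j>\ln\lambda_j+5=\lambda_{j+1}+5$, so (a) for $j$ and (b) for $j+1$ give $S_j<S_{j+1}$. For (iii), apply (b) with the largest $r$ such that $\lambda_r\ge1$. For this $r$ we have $\lambda_r<e$.
\end{proof}

\begin{remark}
Part (a) also applies to the sum source of \cite{AG}. Let $\epsilon<1/4$, $Y'=1-Y$ and $Z'=X+Y'\in\{0,1,2\}$. Then $\operatorname{Cov}(X,Y')<0$, so $\Psi(X;Y'\|Z')=I(X;Y)$ by \cite[Theorem 2]{AG}. Since $Z$ is a function of $Z'$, we have $S_r(X;Y'\|Z')\le S_r(X;Y\|Z)$.
\end{remark}

\section{Proof of the upper bound on $S_r(X;Y\|Z)$}\label{sec:converse}

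Write $\lambda=\lambda_r$ and $\ell=\lambda-5\ln\lambda$. Throughout this section, $\lambda$ is larger than a suitable absolute constant. In particular, $\epsilon\le e^{-\lambda}$ is small and $\ell+11\le\lambda$.

Since $(X,Y)$ and $(X,Z)$ have the same distribution, \eqref{eq:ow} gives $S_1=0$. The case $r=1$ then follows from \eqref{eq:entropies}. So let $r\ge2$, and suppose for a contradiction that $S_r>I(X;Y)-\ell\epsilon$.

Write $\bX,\bY,\bZ$ for the source sequences and $F=F_{1:r}$ for the transcript. By \eqref{eq:code} with a small $\delta$ and Fano's inequality, there is an $r$-round code such that
\begin{align}
H(K_A|F,\bZ),\ H(K_B|F,\bZ)\ \ge\ n\big(I(X;Y)-\ell\epsilon\big),\qquad
H(K_A|K_B),\ H(K_B|K_A)\ \le\ n\epsilon. \label{eq:good}
\end{align}
We use nothing else about the code. Running independent copies in parallel preserves \eqref{eq:good} and the number of rounds. We may therefore assume that $n$ is a multiple of any given integer.

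\subsection{Matched and unmatched blocks}

We first add a variable $W$ that makes $X$ and $Y$ conditionally independent. Let
\[
\beta=\frac{\epsilon(1-4\epsilon)}{1-3\epsilon},\qquad \alpha=\frac{\epsilon}{1-2\epsilon}.
\]
Let $W$ be Bernoulli$(\beta)$. If $W=1$, set $X=Y=1$. If $W=0$, let $X$ and $Y$ be independent Bernoulli$(\alpha)$. This produces \eqref{eq:source}, because $(1-\beta)(1-\alpha)^2=1-3\epsilon$ and $(1-\beta)\alpha(1-\alpha)=\epsilon$. Since $H(W|X,Y)=\epsilon\,h(\epsilon/(1-3\epsilon))=o(\epsilon)$, equation \eqref{eq:entropies} gives
\begin{align}
H(X,Y,W|Z)\le I(X;Y)+5\epsilon.\label{eq:budget}
\end{align}

Let
\begin{align}
M=\Big\lfloor\frac1{\lambda\epsilon}\Big\rfloor,\qquad\theta=M\epsilon,\qquad\text{so that}\qquad
\frac1{2\lambda}\le\theta\le\frac1\lambda,\qquad \ln M\ge\frac{\lambda_1}2.\label{eq:M}
\end{align}
Assume $n=NM$, and cut the sequences into $N$ blocks of length $M$. Note that $\lambda n\epsilon\le N$. From now on subscripts refer to blocks, and we regard $\bX_k,\bY_k,\bW_k$ as subsets of $[M]$. We identify a singleton with its element. Define
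\[
\bV_k=(\bW_k,|\bX_k|,|\bY_k|).
\]
Block $k$ is \emph{matched} if $|\bW_k|=|\bX_k|=|\bY_k|=1$. In that case, $\bX_k=\bY_k=\bW_k$ is uniform on $[M]$. Block $k$ is \emph{unmatched} if $\bW_k=\emptyset$ and $|\bX_k|=|\bY_k|=1$. In that case, $\bX_k$ and $\bY_k$ are independent and uniform on $[M]$; they may coincide by chance. Let $\cE$ and $\cN$ be the random sets of matched and unmatched blocks. The two cases have probabilities
\[
\pi_1=M\beta(1-3\epsilon)^{M-1},\qquad \pi_0=\theta^2(1-3\epsilon)^{M-2},
\]
respectively. Since $\pi_0\ge\theta^2(1-3\theta)$ and $\pi_0/\pi_1=\theta/(1-4\epsilon)$,
\begin{align}
\frac1{8\lambda^2}\le\pi_0\le\pi_1.\label{eq:pi}
\end{align}
Finally, let $\bG_k=*$ if $k\in\cE\cup\cN$, and $\bG_k=\bV_k$ otherwise. Thus $\bG$ does not distinguish matched from unmatched blocks. Observe that $\bG_k$ is a function of $\bV_k$, and that
\begin{align}
\bV\text{ is a function of }(\bG,\cE,\bX_{\cE}).\label{eq:Vfunction}
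\end{align}

Given $\bV$, the $2N$ variables $\bX_k,\bY_k$ are independent. For every $j$ we have the rectangle property
\begin{align}
\Prob[F_{1:j}=f\,|\,\bX,\bY,\bW]=a_f(\bX)\,b_f(\bY),\label{eq:rect}
\end{align}
where $a_f$ is the product of the conditional probabilities of Alice's messages and $b_f$ is that of Bob's. Hence $\bX$ and $\bY$ are independent given $(F,\bV)$, and so are $K_A$ and $K_B$. By \eqref{eq:good},
\begin{align}
H(K_A|F,\bV)=H(K_A|F,\bV,K_B)\le n\epsilon.\label{eq:KV}
\end{align}

The first lemma says that the transcript reveals little about the matched blocks, and that the key reveals nearly all the rest.

\begin{lemma}\label{lem:entropy}
Let $\Omega=(\bG,\cE,\bX_{\cE^c})$. Then
\[
H(\bX|F,\Omega)\ge\E|\cE|\,\ln M-N,\qquad H(\bX|F,\Omega,K_A)\le N.
\]
\end{lemma}
\begin{proof}
Let $\Omega^*=(\cE,\bX_{\cE^c},\bY_{\cE^c},\bW_{\cE^c})$. Both $\Omega$ and $\bZ$ are functions of $\Omega^*$. Given $\Omega$, or given $\Omega^*$, the elements of the matched blocks are independent and uniform. Therefore
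\[
H(\bX|\Omega)=H(\bX,\bY,\bW|\Omega^*)=\E|\cE|\ln M,
\]
and \eqref{eq:budget} gives $H(\Omega^*|\bZ)\le n(I(X;Y)+5\epsilon)-\E|\cE|\ln M$. With \eqref{eq:good}, we obtain
\[
H(K_A|F,\Omega)\ge H(K_A|F,\Omega^*)\ge H(K_A|F,\bZ)-H(\Omega^*|\bZ)\ge\E|\cE|\ln M-(\ell+5)n\epsilon.
\]
By \eqref{eq:Vfunction} and \eqref{eq:KV}, $H(K_A|F,\Omega,\bX)\le n\epsilon$. Since $(\ell+6)n\epsilon\le N$, it follows that
\[
H(\bX|F,\Omega)-H(\bX|F,\Omega,K_A)=I(K_A;\bX|F,\Omega)\ge\E|\cE|\ln M-N.
\]
This gives the first claim. The second follows because $H(\bX|F,\Omega)\le\E|\cE|\ln M$.
\end{proof}

\subsection{Likelihood ratios for one block}

As is usual in direct sum arguments for information cost \cite{BJKS}, we study one block while conditioning on a variable that decouples the others. For $i\in[N]$, $j\le r$ and $x,y\in[M]$, define
\begin{align*}
u_{i,j}(x)&=M\cdot\Prob[\bX_i=x\mid i\in\cN,\ \bV_{\setminus i},\ \bX^{i-1},\ F_{1:j}],\\
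v_{i,j}(y)&=M\cdot\Prob[\bY_i=y\mid i\in\cN,\ \bV_{\setminus i},\ \bY^{i-1},\ F_{1:j}].
\end{align*}
We regard $u_{i,j}$ as a function determined by $(\bV_{\setminus i},\bX^{i-1},F_{1:j})$, and $v_{i,j}$ as one determined by $(\bV_{\setminus i},\bY^{i-1},F_{1:j})$. Both have average $1$ over $[M]$. By \eqref{eq:rect}, when $F_{1:j}=f$,
\begin{align}
u_{i,j}(x)\propto\sum_{\mathbf x}\Prob[\bX_{i+1}^N=\mathbf x|\bV_{i+1}^N]\,a_f(\bX^{i-1},x,\mathbf x),\qquad
v_{i,j}(y)\propto\sum_{\mathbf y}\Prob[\bY_{i+1}^N=\mathbf y|\bV_{i+1}^N]\,b_f(\bY^{i-1},y,\mathbf y).\label{eq:uv}
\end{align}
These formulas also define $u_{i,j}$ and $v_{i,j}$ almost surely on the event $i\in\cE$, and there both functions are positive at $\bX_i=\bY_i$. A message changes only the factor of its sender, so
\begin{align}
v_{i,j}=v_{i,j-1}\ \text{ for odd }j,\qquad u_{i,j}=u_{i,j-1}\ \text{ for even }j.\label{eq:frozen}
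\end{align}

Let $\Gamma=(\bV_{\setminus i},\bX,\bY^{i-1},F_{1:j})$. Compare its laws given $i\in\cE$ and given $i\in\cN$. In both cases, $\bX_i$ is uniform and independent of the other blocks. By \eqref{eq:rect}, the laws differ only in the second sum in \eqref{eq:uv}, which is evaluated at $y=\bX_i$ in the first case and averaged over $y$ in the second. So the likelihood ratio is $v_{i,j}(\bX_i)$, and every function $\phi\ge0$ satisfies
\begin{align}
\E\Big[\frac{\phi(\Gamma)}{v_{i,j}(\bX_i)}\ \Big|\ i\in\cE\Big]\le\E[\phi(\Gamma)\mid i\in\cN].\label{eq:change}
\end{align}

We also need the beliefs of Alice and Bob that block $i$ is matched, when they are given $\bG$:
\[
q^A_{i,j}=\Prob[i\in\cE\mid\bX,\bG,F_{1:j}],\qquad q^B_{i,j}=\Prob[i\in\cE\mid\bY,\bG,F_{1:j}].
\]
On the event $\bG_i=*$, the belief $q^A_{i,j}$ is a function of $\Gamma$.

Let $\Prob_1$ and $\E_1$ refer to the experiment in which $i$ is uniform on $[N]$ and we condition on $i\in\cE$. In this experiment we abbreviate
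\[
u_j=u_{i,j}(\bX_i),\qquad v_j=v_{i,j}(\bY_i)=v_{i,j}(\bX_i),\qquad q_j^A=q^A_{i,j},\qquad q_j^B=q^B_{i,j}.
\]
The beliefs are rarely small under $\Prob_1$. Indeed, $q^A_{i,j}$ vanishes unless $\bG_i=*$, so
$\Prob[i\in\cE,\,q^A_{i,j}\le\eta]=\E[q^A_{i,j}\mathbf 1\{q^A_{i,j}\le\eta\}]\le\eta(\pi_0+\pi_1)$.
The same holds for Bob. By \eqref{eq:pi}, for every $\eta>0$,
\begin{align}
\Prob_1[q^A_j\le\eta]\le2\eta,\qquad\Prob_1[q^B_j\le\eta]\le2\eta.\label{eq:qtail}
\end{align}

\subsection{Redrawing the set of matched blocks}

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:main}
For every $j\le r$,
\begin{align}
\E_1\Big[\frac{q^A_j\,\ln(1+u_j)}{v_j}\Big]\le24\lambda^2,\qquad
\E_1\Big[\frac{q^B_j\,\ln(1+v_j)}{u_j}\Big]\le24\lambda^2.\label{eq:growth}
\end{align}
Moreover,
\begin{align}
\E_1\Big[\frac{q^A_r}{v_r}\Big]\le\frac{64\lambda^2}{\lambda_1},\qquad
\E_1\Big[\frac{q^B_r}{u_r}\Big]\le\frac{64\lambda^2}{\lambda_1}.\label{eq:final}
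\end{align}
\end{lemma}
\begin{proof}
We prove the inequalities for Alice. Neither this proof nor that of Lemma \ref{lem:entropy} uses who speaks first, so the inequalities for Bob follow by exchanging the roles.

Fix $j$. Using fresh randomness, draw $\cE'$ from the conditional distribution of $\cE$ given $(\bX,\bG,F_{1:j})$; this is a copy variable in the sense of \cite{ZY}. Then $(\bX,\bG,F_{1:j},\cE')$ has the same law as $(\bX,\bG,F_{1:j},\cE)$. Given all the original variables, $i\in\cE'$ with probability $q^A_{i,j}$. Put
\[
\cD=\cE'\setminus\cE=\cE'\cap\cN,\qquad\Lambda=(F_{1:j},\bG,\cE,\cE',\bX_{\cD^c}).
\]
Since $\cE\subseteq\cD^c$, the variable $\Lambda$ determines $\bV$ by \eqref{eq:Vfunction}. We bound $H(\bX|\Lambda)$ once from below and twice from above.

\emph{Lower bound.} Lemma \ref{lem:entropy} and the equality in law give
\[
H(\bX|F_{1:j},\bG,\cE',\bX_{\cE'^c})=H(\bX|F_{1:j},\Omega)\ge\E|\cE'|\ln M-N.
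\]
Conditioning further on $\cE$ lowers the entropy by at most $N\ln2$. Conditioning then on $\bX_{\cE\cap\cE'}$ lowers it by at most $\E|\cE\cap\cE'|\ln M$. Hence
\begin{align}
H(\bX|\Lambda)\ge\E|\cD|\ln M-2N.\label{eq:Dlower}
\end{align}

\emph{Proof of \eqref{eq:growth}.} Expand $H(\bX|\Lambda)=\sum_iH(\bX_i|\Lambda,\bX^{i-1})$. If $i\notin\cD$, then $\Lambda$ determines $\bX_i$. If $i\in\cD$, then $\bX_i\in[M]$, and $(\Lambda,\bX^{i-1})$ determines the probability distribution $(1+u_{i,j})/(2M)$ on $[M]$. Entropy is at most cross-entropy, so
\[
H(\bX|\Lambda)\le\sum_i\E\Big[\mathbf 1\{i\in\cD\}\ln\frac{2M}{1+u_{i,j}(\bX_i)}\Big].
\]
Comparing with \eqref{eq:Dlower}, we find
\[
3N\ \ge\ \sum_i\E\big[\mathbf 1\{i\in\cD\}\ln(1+u_{i,j}(\bX_i))\big]
\ =\ \pi_0\sum_i\E\big[q^A_{i,j}\ln(1+u_{i,j}(\bX_i))\ \big|\ i\in\cN\big].
\]
By \eqref{eq:change}, the right side is at least $N\pi_0\,\E_1[q^A_j\ln(1+u_j)/v_j]$. Now use \eqref{eq:pi}.

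\emph{Proof of \eqref{eq:final}.} Take $j=r$. The key $K_A$ is generated from $(\bX,F)$, so $(\bX,\bG,F,\cE',K_A)$ has the same law as $(\bX,\bG,F,\cE,K_A)$. Also, $\cE'^c\subseteq\cD^c$. By \eqref{eq:KV} and Lemma \ref{lem:entropy},
\begin{align*}
H(\bX|\Lambda)&\le H(K_A|\Lambda)+H(\bX|\Lambda,K_A)\\
&\le H(K_A|F,\bV)+H(\bX|F,\bG,\cE',\bX_{\cE'^c},K_A)\le n\epsilon+N\le2N.
\end{align*}
Together with \eqref{eq:Dlower}, this gives $\E|\cD|\le4N/\ln M$. On the other hand, \eqref{eq:change} gives
\[
\E|\cD|=\pi_0\sum_i\E[q^A_{i,r}\mid i\in\cN]\ge N\pi_0\,\E_1[q^A_r/v_r].
\]
The claim follows from \eqref{eq:M} and \eqref{eq:pi}.
\end{proof}

\subsection{The first message}

The leading constant in Theorem \ref{thm:main} is decided by the first message, for which we need a sharper estimate than \eqref{eq:growth}.

\begin{lemma}\label{lem:first}
$\Prob_1[u_1\le e^{\ell+11}]\ge1/\lambda$.
\end{lemma}
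\begin{proof}
By data processing and \eqref{eq:good},
\[
H(\bX|F,\bZ)\ge I(K_A;K_B|F,\bZ)\ge n\big(I(X;Y)-(\ell+1)\epsilon\big).
\]
With \eqref{eq:budget}, this gives $I(F_1;\bX|\bZ)\le(\ell+6)n\epsilon$. The message $F_1$ is generated from $\bX$, and $(\bX,\bY)$ has the same law as $(\bX,\bZ)$. We also have the Markov chain $F_1-\bX-\bV-\bY$. Therefore
\begin{align}
\sum_iI(F_1;\bX_i|\bV,\bX^{i-1})=I(F_1;\bX|\bV)\le I(F_1;\bX|\bY)=I(F_1;\bX|\bZ)\le(\ell+6)N\theta.\label{eq:first}
\end{align}

The event $\{\bW_i=\emptyset,\ |\bX_i|=1\}$ is determined by $\bV_i$. Its probability is
\[
M(1-\beta)\alpha\,(1-2\epsilon)^{M-1}\ge\theta(1-2\theta).
\]
Given any value of $\bV_i$ in this event, $\bX_i$ is uniform on $[M]$ and independent of the other blocks. So $(\bV_{\setminus i},\bX,F_1)$ has the same law as it has given $i\in\cN$, and also given $i\in\cE$. Under this law, $u_{i,1}/M$ is the posterior distribution of $\bX_i$ given $(\bV_{\setminus i},\bX^{i-1},F_1)$. Keeping only these values of $\bV_i$, we see that the left side of \eqref{eq:first} is at least $N\theta(1-2\theta)\,\E_1[\ln u_1]$. The posterior property also gives $\E_1[1/u_1]\le1$. Since $(\ell+6)\theta\le1$,
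\[
\E_1[\ln(1+u_1)]\le\E_1[\ln u_1]+\E_1[1/u_1]\le(\ell+6)(1+3\theta)+1\le\ell+10.
\]
By Markov's inequality, $\ln(1+u_1)<\ell+11$ with probability at least $1/(\ell+11)\ge1/\lambda$.
\end{proof}

\subsection{Eliminating the rounds}

Put $(w_j,q_j)=(u_j,q_j^A)$ for odd $j$, and $(w_j,q_j)=(v_j,q^B_j)$ for even $j$. By \eqref{eq:frozen}, Lemma \ref{lem:main} gives
\begin{align}
\E_1\Big[\frac{q_j\ln(1+w_j)}{w_{j-1}}\Big]\le24\lambda^2\quad(2\le j\le r),\qquad
\E_1\Big[\frac{q_r}{w_{r-1}}\Big]\le\frac{64\lambda^2}{\lambda_1}.\label{eq:w}
\end{align}
Let $\gamma_j=2^{-j-1}/\lambda$. Let $\mathcal A$ be the event that $w_1\le e^{\ell+11}$ and that, for all $2\le j\le r$,
\[
q_j>\frac{\gamma_j}2\qquad\text{and}\qquad\frac{q_j\ln(1+w_j)}{w_{j-1}}\le\frac{24\lambda^2}{\gamma_j}.
\]
By Lemma \ref{lem:first}, \eqref{eq:qtail}, \eqref{eq:w} and Markov's inequality,
\[
\Prob_1[\mathcal A]\ge\frac1\lambda-\sum_{j\ge2}2\gamma_j=\frac1{2\lambda}.
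\]
Let $c_j=4^{j+5}\lambda^4$, and define $\tau_1=e^{\ell+11}$ and $\tau_j=\exp(c_j\tau_{j-1})$. On $\mathcal A$ we have $\ln w_j\le48\lambda^2\gamma_j^{-2}w_{j-1}\le c_jw_{j-1}$, and so $w_j\le\tau_j$ for all $j$. Restricting the last expectation in \eqref{eq:w} to $\mathcal A$ gives
\[
\frac{64\lambda^2}{\lambda_1}\ge\frac1{2\lambda}\cdot\frac{\gamma_r}{2\tau_{r-1}},
\]
that is,
\begin{align}
\lambda_1\le2^{r+9}\lambda^4\tau_{r-1}\le c_r\tau_{r-1}.\label{eq:contra}
\end{align}

Now let $t_j=\lambda_{r+1-j}$. Thus $t_1=\lambda$, $t_{j+1}=e^{t_j}\ge2t_j$ and $t_r=\lambda_1$. We claim that
\begin{align}
c_j\tau_{j-1}\le t_j/2\qquad(2\le j\le r).\label{eq:tower}
\end{align}
For $j=2$, the definition of $\ell$ gives $c_2\tau_1=4^7e^{11}e^\lambda/\lambda\le t_2/2$. Suppose that \eqref{eq:tower} holds for some $2\le j<r$. We have $2c_{j+1}\le\exp(2^{j-2}\lambda)\le e^{t_j/2}$; the first inequality holds for all $j\ge2$ once $\lambda$ exceeds an absolute constant. Hence
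\[
c_{j+1}\tau_j\le c_{j+1}e^{t_j/2}\le e^{t_j}/2=t_{j+1}/2.
\]
This proves \eqref{eq:tower}. For $j=r$ it says that $c_r\tau_{r-1}\le\lambda_1/2$, which contradicts \eqref{eq:contra}. None of the conditions on $\lambda$ depends on $r$, so Theorem \ref{thm:main}(a) is proved. \qed

\section{What if the number of rounds is unlimited?}\label{sec:delta}

For a fixed $\epsilon$, Theorem \ref{thm:main}(a) covers only finitely many values of $r$. By Corollary \ref{cor}(iii), any gap that survives all rounds is at most $8\epsilon$, and our argument discards terms of that size. We can, however, say what a code of rate $I(X;Y)$ would have to do.

\begin{definition}[\cite{AG}]
$S_\Delta(X;Y\|Z)$ is the supremum of the rates achieved by sequences of codes, with any numbers of rounds, whose transcripts $F$ satisfy $\liminf\frac1nH(Z^n|F)\ge\Delta$.
\end{definition}

\begin{theorem}\label{thm:delta}
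Consider an XOR source in which $P_{X,Y}$ has full support and no two of $X,Y,Z$ are independent. There is a constant $c>0$, depending on $P_{X,Y}$, such that
\[
S_\Delta(X;Y\|Z)<I(X;Y)\qquad\text{whenever}\quad H(Z)-c<\Delta\le H(Z).
\]
\end{theorem}

The proof is in Appendix \ref{app:delta}.

\begin{remark}
The dependence assumption is needed. If $X$ and $Y$ are independent, then $I(X;Y)=0$. If $X$ and $Z$ are independent, then Proposition \ref{prop:GA} with $U_1=X$ achieves $I(X;Y)$ with a message that is independent of $Z^n$. The case of independent $Y$ and $Z$ is symmetric.
\end{remark}

Thus, if Conjecture \ref{conj} is false, then the codes that achieve $I(X;Y)$ for the source \eqref{eq:source} with small $\epsilon$ have two properties. They reveal information about $Z^n$ at a positive rate, and they use more than $r$ rounds for every $r$ with $\lambda_r\ge L_0$.

\appendix
\section{Remaining Proofs}\label{app}

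\subsection{Proof of Theorem \ref{thm:main}(b)}\label{app:ach}

Let $t_j=\lambda_{r+1-j}$ as before. Since $t_1\ge1$, we have $t_{j+1}=e^{t_j}\ge2t_j$ and $t_j\ge j$. Put
\[
s_j=2^{-j}e^{-t_j}\quad(j<r),\qquad s_r=s_{r+1}=0.
\]
Let $U_0=1$. In round $j$, the speaker sets $U_j=0$ if $U_{j-1}=0$. Otherwise, the speaker sets $U_j=1$ with probability $1$ if his or her bit is $1$, and with probability $s_j$ if it is $0$.

The sequence $U_{1:r}$ is equivalent to the first index $T$ with $U_T=0$, where $T=r+1$ if there is none. If $T=j\le r$, the speaker of round $j$ has bit $0$. If $T=r+1$, the speaker of round $r$ has bit $1$. Hence $I(X;Y|T)=0$, and Proposition \ref{prop:GA} gives $S_r\ge I(X;Y)-I(T;Z)$. Moreover,
\begin{align}
I(T;Z)\le2\epsilon\,D(P_{T|Z=1}\|P_{T|Z=0})=\epsilon\sum_{j=1}^{r+1}2P_{T|Z}(j|1)\,\rho_j,\qquad
\rho_j=\ln\frac{P_{T|Z}(j|1)}{P_{T|Z}(j|0)}.\label{eq:leak}
\end{align}
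Given $Z=1$, exactly one party has bit $0$, each with probability $1/2$. So
\[
2P_{T|Z}(j|1)=(1-s_j)\prod_{k<j,\ k\equiv j\ (\mathrm{mod}\ 2)}s_k\qquad(1\le j\le r+1).
\]
Given $Z=0$, both bits are $0$ with probability at least $1/2$, and both are $1$ with probability at least $\epsilon$. So
\[
2P_{T|Z}(j|0)\ge(1-s_j)\prod_{k<j}s_k\quad(j\le r),\qquad P_{T|Z}(r+1|0)\ge\epsilon.
\]
It follows that $\rho_j\le\sum_{k<j}(t_k+k\ln2)$ for $j\le r$, and that $\rho_{r+1}\le t_r$. In particular, $\rho_1\le0$, $\rho_2\le t_1+\ln2$, and $\rho_j\le4t_{j-1}$ for $3\le j\le r+1$. In the last range we also have $2P_{T|Z}(j|1)\le s_{j-2}=2^{2-j}/t_{j-1}$. Substituting in \eqref{eq:leak},
\[
I(T;Z)\le\epsilon\Big(t_1+\ln2+4\sum_{j\ge3}2^{2-j}\Big)\le\epsilon(\lambda_r+5).
\]
This proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:delta}}\label{app:delta}

By the assumptions, there are $\rho,\kappa>0$ such that every distribution $P'_{X,Y}$ within Euclidean distance $\rho$ of $P_{X,Y}$ has full support and satisfies
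\[
I_{P'}(X;Y)\ge\tfrac12I(X;Y),\qquad
|P'_{Z|X}(1|1)-P'_{Z|X}(1|0)|\ge\kappa,\qquad
|P'_{Z|Y}(1|1)-P'_{Z|Y}(1|0)|\ge\kappa.
\]
Call this ball $\mathcal B$, and let $c=\kappa^2\rho^2/2$. Suppose that $S_\Delta=I(X;Y)$. Then there is a sequence of codes with $\delta\to0$, $R\to I(X;Y)$ and $\frac1nH(Z^n|F)\ge\Delta-o(1)$. We show that $\Delta\le H(Z)-c$.

\emph{Single-letterization.} This step follows \cite{Tyagi}. Treat $K_A$ as one more message of Alice, and let $T=(F,K_A)$. Interactive communication satisfies $I(X^n;Y^n|F)\le nI(X;Y)$. Therefore
\[
I(X^n;Y^n|T)=I(X^n;Y^n|F)-I(K_A;Y^n|F)\le nI(X;Y)-I(K_A;K_B|F)=o(n).
\]
By this and the secrecy condition,
\[
H(Z^n|F)\le H(X^n,Y^n|T)+o(n)=H(X^n|Y^n,T)+H(Y^n|X^n,T)+o(n).
\]
Let $Q$ be uniform on $[n]$ and independent of everything else. Put $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$ and $T'=(Q,X^{Q-1},Y_{Q+1}^n,T)$. The chain rule gives
\[
nI(X;Y|T')\le I(X^n;Y^n|T),\quad H(X^n|Y^n,T)\le nH(X|Y,T'),\quad H(Y^n|X^n,T)\le nH(Y|X,T').
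\]
Hence
\begin{align}
I(X;Y|T')=o(1),\qquad\Delta\le H(X|Y,T')+H(Y|X,T')+o(1).\label{eq:single}
\end{align}
The variable $T'$ is the transcript of an interactive protocol on the single pair $(X,Y)$. Indeed, $(Q,X^{Q-1},Y_{Q+1}^n)$ is independent of $(X,Y)$ and serves as public randomness. Given it, $X_{Q+1}^n$, $Y^{Q-1}$ and $(X,Y)$ are independent, so the first two serve as private randomness of Alice and Bob.

\emph{The final posteriors.} By the rectangle property, each posterior $P'=P_{X,Y|T'=t}$ lies in the compact set defined by
\[
P'(0,0)P'(1,1)\,P(0,1)P(1,0)=P'(0,1)P'(1,0)\,P(0,0)P(1,1).
\]
Let $P'$ be in this set with $I_{P'}(X;Y)=0$. Since $X$ and $Y$ are dependent under $P$, we must have $P'(0,0)P'(1,1)=P'(0,1)P'(1,0)=0$. So $X$ or $Y$ is constant under $P'$, and then $H_{P'}(X|Y)+H_{P'}(Y|X)=H_{P'}(Z)$. By continuity and compactness, \eqref{eq:single} now gives
\begin{align}
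\Delta\le H(Z|T')+o(1).\label{eq:DeltaZ}
\end{align}

\emph{The martingale.} Let $P_j$ be the posterior distribution of $(X,Y)$ given the public randomness and the first $j$ messages, and let $z_j=P_j(Z=1)$. Both are martingales, and $P_0=P_{X,Y}$. Let $\sigma$ be the first time at which $P_j\notin\mathcal B$, or the final time if there is none. By \eqref{eq:single} and the choice of $\mathcal B$, we have $P_\sigma\notin\mathcal B$ with probability $1-o(1)$.

Suppose that $P_{j-1}\in\mathcal B$ and that Alice sends message $j$. This changes the probability of $X=1$ by some amount $d$, and it leaves the conditional law of $Y$ given $X$ unchanged. Hence $\|P_j-P_{j-1}\|_2\le2|d|$ and $|z_j-z_{j-1}|\ge\kappa|d|$. The same holds for Bob's messages. Martingale increments are orthogonal, so
\[
\E(z_\sigma-z_0)^2\ge\frac{\kappa^2}4\,\E\|P_\sigma-P_0\|_2^2\ge\frac{\kappa^2\rho^2}4-o(1).
\]
By data processing and Pinsker's inequality, $I(T';Z)\ge2\,\E(z_\sigma-z_0)^2\ge c-o(1)$. With \eqref{eq:DeltaZ}, this gives $\Delta\le H(Z)-c$. \qed

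\end{document}
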